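# Cone-Beam SART on a Cylinder Converges, up to an Axially Constant Image, for Every Source Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous algebraic reconstruction technique (SART) divides each correction by the column sums of the current view, whereas the standard convergence theory needs one scaling for all views. We analyze the view-dependent scaling in cone-beam geometry. On an infinite cylinder with bounded convex cross section, and for any finite set of exterior sources, every SART step acts on the axial derivative of the image as a relaxed orthogonal projection in $L^2$. The underlying symmetry survives full discretization exactly, even with a finite volume and an axially truncated detector. This requires linear interpolation with constant extrapolation along the axis, and transaxial weights that obey an inverse-depth law. For consistent data, almost cyclic controls, and relaxation parameters in $[\epsilon,2-\epsilon]$, the iterates therefore converge modulo axially constant images. If the top slice of the object is empty and the detector reaches above it, subtracting that slice from the discrete iterates gives convergence to a solution. The axially constant component is governed by fan-beam SART and can diverge. On a bounded convex region, the continuous iteration is stable in $L^2$ for all relaxation sequences in $(0,2)$ if and only if the affine hull of the sources misses the closed region.

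**Key words.** block-iterative algorithms, simultaneous algebraic reconstruction technique, cone-beam tomography, oblique projections, unmatched backprojector

**AMS subject classifications.** 65F10, 65R32, 92C55

## 1. Introduction

The SART algorithm of Andersen and Kak [1] treats one tomographic view at a time, with a diagonal scaling computed from that view. Censor and Elfving [4, Example 7.2] wrote it as a block-iterative scheme but left it unanalyzed. They proved convergence for a simplified method in which all views share one column scaling. In cone-beam tomography, where SART has long been used [17], the scalings differ even before discretization, because the column sums are inverse squares of the distance to the current source. We know of no convergence theorem for this situation.

We show that this dependence on the view is exactly what makes all steps symmetric in another inner product, that of the *axial derivatives* of the images. On a cylindrical region the same inner product works for every source position. It gives convergence modulo axially constant images for circular, helical, and arbitrary trajectories, with no restriction on the cone angle and with the usual range of relaxation parameters. We prove this for the continuous iteration (Theorem 4.1) and for a fully discrete implementation based on interpolation (Theorem 4.2). In the latter, every exponentially growing mode is a mode of a two-dimensional problem (Theorem 4.3).

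Sections 7 and 8 show that the axially constant component must be excepted, and that the $L^2$ norm of the image cannot replace that of its axial derivative.

## 2. The SART algorithm: Motivation and review

Let $A_tx=b^t$, $t=1,\dots,T$, be the equations of $T$ views, where $A_t$ is nonnegative and has no zero row or column. Let $M_t$ and $D_t$ be the diagonal matrices of its reciprocal row sums and column sums. The SART step [4, equation (7.12)] is

$$x^{k+1}=x^k+\lambda_kD_tA_t^\top M_t(b^t-A_tx^k),\qquad t=t(k). \tag{2.1}$$

The control $\{t(k)\}$ is *cyclic* if $t(k)=k \bmod T+1$. Our convergence results use the following hypothesis.

**Assumption 2.1.** *There are $\epsilon\in(0,1]$ and an integer $N$ such that $\epsilon\le\lambda_k\le2-\epsilon$ for all $k$, and every view occurs among any $N$ consecutive values of $t(k)$.*

Convergence of (2.1) is known for $T=1$ [4, 12]. The block-iterative theorems in [4, 13, 16] use a column scaling that does not depend on $t$.

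To see what (2.1) does in divergent-beam geometry, let $\Omega$ be one of the following:

- a bounded open convex set in $\mathbb R^d$, $d\ge2$;
- a *cylinder* $\omega\times\mathbb R\subset\mathbb R^3$, with $\omega\subset\mathbb R^2$ bounded, open, and convex.

Let $s_1,\dots,s_T\notin\overline\Omega$ be distinct sources. Then $A_t$ integrates over the chords of $\Omega$ that lie on rays from $s_t$, and its row sums are the chord lengths. Its $L^2$ adjoint spreads the data along the chords with the weight $|x-s_t|^{1-d}$. This weight is also the column sum, so $D_t$ cancels it. Define

$$(P_tf)(x):=\text{the mean of $f$ over the chord of $\Omega$ on the line through $s_t$ and $x$}. \tag{2.2}$$

Let $g_t(x)$ be the measured integral over that chord, divided by its length. Then (2.1) becomes the following.

**Algorithm 2.1** (continuous SART).

**Initialization:** *Choose a function $f^0$ on $\Omega$.*

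**Iterative Step:** *With $t=t(k)$, set*
$$f^{k+1}=f^k+\lambda_k(g_t-P_tf^k). \tag{2.3}$$

Along a chord the distance to $s_t$ varies at most by a fixed factor, so $P_t$ is a bounded projection on $L^2(\Omega)$. It is orthogonal for the measure $|x-s_t|^{1-d}dx$, which changes with $t$.

For parallel beams this difficulty disappears and (2.3) is Kaczmarz's method. For divergent beams, Kaczmarz's method in $L^2$ keeps the weight $|x-s_t|^{1-d}$ in the correction and is a different algorithm; see Hamaker et al. [10] and Maretzke [15, section 3.2]. One may also regard (2.3) as an iteration with an unmatched backprojector. The results on such iterations in [6, 7, 14, 18] impose spectral conditions or modify the iteration. Here we find instead an inner product in which the pair is matched. The idea that a derivative can absorb the divergence of the rays is familiar from Grangeat's inversion formula [8].

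## 3. The discrete cone-beam algorithm

Write points as $(\xi,z)\in\mathbb R^2\times\mathbb R$ and sources as $s_t=(\sigma_t,\zeta_t)$. Consider a flat detector whose columns are parallel to the $z$-axis, with horizontal unit normal $\nu_t$. The *depth* of a point, assumed positive on the reconstruction region, and its detector coordinates are

$$r_t(\xi)=\langle\xi-\sigma_t,\nu_t\rangle,\qquad u_t(\xi)=\frac{\langle\xi-\sigma_t,\nu_t^\perp\rangle}{r_t(\xi)},\qquad v=\frac{z-\zeta_t}{r_t(\xi)}.$$

Divide the cross section into pixels $j=1,\dots,n$, and let $B_t$ index the detector columns of view $t$. The transaxial geometry is described by depths $r_{tj}>0$ and by nonnegative *fan-beam matrices* $F_t=(a_{ij})_{i\in B_t,\,1\le j\le n}$. Put

$$\ell_i:=\sum_ja_{ij},\qquad \kappa_{tj}:=\sum_{i\in B_t}a_{ij},$$

and discard the detector columns with $\ell_i=0$.

**Assumption 3.1** (inverse-depth law). *There are $w_1,\dots,w_n>0$ such that $\kappa_{tj}=w_j/r_{tj}$ for all $t$ and $j$.*

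Two standard discretizations satisfy this law exactly. Let pixel $X_j$ have center $\xi_j$ and area $w_j$. Let $\{\Lambda_i\}_{i\in B_t}$ be a nonnegative partition of unity on the shadow of the cross section. Since $d\xi=r\,dr\,du$, integrating the ray sums against $\Lambda_i$ gives the first of the following weights, and the midpoint rule gives the second:

$$a_{ij}=\int_{X_j}\frac{\Lambda_i(u_t(\xi))}{r_t(\xi)}\,d\xi,\qquad\quad a_{ij}=w_j\frac{\Lambda_i(u_t(\xi_j))}{r_t(\xi_j)}. \tag{3.1}$$

In the first case take for $r_{tj}$ the harmonic mean of $r_t$ over $X_j$, and in the second take $r_{tj}=r_t(\xi_j)$. With hat functions $\Lambda_i$, the second is the pixel-driven fan-beam transform; cf. [2].

For a finite set $Y\subset\mathbb R$, let $\mathcal S(Y)$ be the space of continuous functions on $\mathbb R$ that are linear between consecutive nodes of $Y$ and constant beyond the extreme nodes. We identify such a function with its nodal values.

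Let $Z$ be the finite set of slice heights, and $V_t$ the finite set of $v$-coordinates of the detector rows. Neither needs to be equispaced, and the detector need not cover the height of the volume. An *image* is $x=(x_j)\in\mathcal S(Z)^n$, and its slice at height $z$ is $x(z)\in\mathbb R^n$. The *data* of view $t$ are $y=(y_i)\in\mathcal S(V_t)^{B_t}$. Define

$$(A_tx)_i(v):=\sum_ja_{ij}\,x_j(\zeta_t+r_{tj}v),\qquad v\in V_t, \tag{3.2}$$

$$(U_ty)_j(z):=\frac1{\kappa_{tj}}\sum_{i\in B_t}a_{ij}\,y_i\Big(\frac{z-\zeta_t}{r_{tj}}\Big),\qquad z\in Z, \tag{3.3}$$

and $(M_ty)_i:=y_i/\ell_i$. Formula (3.2) approximates the line integrals up to known factors that depend only on the ray, and $M_t$ divides by the row sums of $A_t$. We write $Ax=b$ for the equations of all views.

**Algorithm 3.1** (discrete cone-beam SART).

**Initialization:** *Choose an image $x^0$.*

**Iterative Step:** *With $t=t(k)$, set*
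$$x^{k+1}=x^k+\lambda_kU_tM_t(b^t-A_tx^k). \tag{3.4}$$

As in (2.1), each voxel receives a convex combination of the normalized residuals of the current view. For pixel-driven weights, $U_t$ is the usual unweighted voxel-driven backprojector with bilinear interpolation. It differs from $D_tA_t^\top$ in the axial direction, where it interpolates instead of transposing the interpolation in (3.2). The two operators coincide if $z$ and $v$ are left continuous.

Let $\mathcal C$ be the space of axially constant images, identified with $\mathbb R^n$. For images in $\mathcal C$ and data constant along detector columns, (3.4) is exactly (2.1) for the matrices $F_t$. We call this iteration *fan-beam SART*.

**Definition 3.1.** *A height $z_*\in Z$ is a* reference slice *if every view has a row $v^t_*\in V_t$ such that $(A_tx)(v^t_*)=F_t\,x(z_*)$ for all images $x$.*

Examples 8.1 and 8.2 give two common situations in which a reference slice exists.

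## 4. The convergence theorems

For a cylinder $\Omega=\omega\times\mathbb R$, let $\mathcal E$ be the space of functions that are square integrable on bounded subsets of $\Omega$ and satisfy $\partial_zf\in L^2(\Omega)$.

**Theorem 4.1** (continuous SART). *Let $\Omega$ be a cylinder and let $s_1,\dots,s_T\notin\overline\Omega$ be arbitrary. Then $P_t$ maps $\mathcal E$ into itself, and there are orthogonal projections $\Pi_t$ of $L^2(\Omega)$ such that*

$$\partial_zP_tf=\Pi_t\partial_zf\qquad\text{for all }f\in\mathcal E. \tag{4.1}$$

*Suppose that $f^0,f^*\in\mathcal E$, that $g_t=P_tf^*$ for all $t$, and that Assumption 2.1 holds. Then, in Algorithm 2.1, $\|\partial_z(f^k-f^*)\|_{L^2}$ is nonincreasing, and $\partial_zf^k$ converges in $L^2(\Omega)$ to the solution of*
$$\Pi_t\phi=\partial_zg_t,\qquad t=1,\dots,T,$$
*that is nearest to $\partial_zf^0$. For every height $z_*$, the functions $f^k-f^k(\cdot,z_*)$ converge in $L^2$ on bounded subsets of $\Omega$.*

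For the discrete algorithm put $[f,g]:=\int_{\mathbb R}f'g'$ and

$$\langle x,\bar x\rangle_E:=\sum_jw_j[x_j,\bar x_j],\qquad \langle y,\bar y\rangle_t:=\sum_{i\in B_t}\frac{[y_i,\bar y_i]}{\ell_i}. \tag{4.2}$$

The associated seminorms $|\cdot|_E$ and $|\cdot|_t$ are weighted Euclidean norms of the differences between adjacent slices and between adjacent detector rows. The first vanishes exactly on $\mathcal C$. The second vanishes exactly on data that are constant along each detector column.

**Theorem 4.2** (discrete SART). *Let Assumptions 2.1 and 3.1 hold, let $Ax^*=b$, and let $\{x^k\}$ be generated by Algorithm 3.1. Fix $z_*\in Z$, and let $\tilde x^k:=x^k-x^k(z_*)$ be the result of subtracting that slice from every slice of $x^k$.*

(i) *With $t=t(k)$,*
$$|x^{k+1}-x^*|_E^2\le|x^k-x^*|_E^2-\lambda_k(2-\lambda_k)\,|b^t-A_tx^k|_t^2. \tag{4.3}$$

(ii) *The sequence $\{\tilde x^k\}$ converges linearly. Its limit $\tilde x$ is the unique minimizer of $|x-x^0|_E$ subject to $x(z_*)=0$ and $|A_tx-b^t|_t=0$ for all $t$.*

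(iii) *If $z_*$ is a reference slice, then the two-dimensional system*
$$F_tc=b^t(v_*^t),\qquad t=1,\dots,T, \tag{4.4}$$
*is consistent, and $A(\tilde x+c)=b$ for each of its solutions $c$. If moreover $x^*(z_*)=0$, then $\tilde x$ itself solves $Ax=b$.*

The subtraction is not part of the iteration and can be done once, on the output. By (4.3) and Cauchy's inequality, for all $k$ and $z$,

$$\sum_jw_j\big|\tilde x^k_j(z)-x_j^*(z)+x_j^*(z_*)\big|^2\le|z-z_*|\;|x^0-x^*|_E^2.$$

This bound contains no constant that depends on the grids, the trajectory, or the number of views.

The next theorem describes the remaining component. For cyclic control and constant $\lambda$, let
$$Q:=(I-\lambda U_TM_TA_T)\cdots(I-\lambda U_1M_1A_1)$$
be the error operator of one sweep. Let $Q_F$ be the corresponding $n\times n$ matrix of fan-beam SART.

**Theorem 4.3** (reduction to two dimensions). *Let Assumption 3.1 hold, let the control be cyclic, and let $\lambda_k=\lambda\in(0,2)$.*

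(i) *$Q$ and $Q_F$ have the same eigenvalues in $\{\mu\in\mathbb C:|\mu|\ge1,\ \mu\ne1\}$.*

(ii) *Suppose that a reference slice exists. Then Algorithm 3.1 converges to a solution for all consistent data and all $x^0$ if and only if fan-beam SART has the same property.*

The matrix $Q_F$ does not depend on the source heights, the slices, or the detector rows. In particular, neither the cone angle nor the pitch of a helix can cause exponential growth in Algorithm 3.1.

## 5. Proofs of the convergence theorems

We begin with a known fact about Landweber–Kaczmarz iterations and include its proof. The argument for norm convergence comes from [11]; see also [9].

**Lemma 5.1.** *Let $K_t:H\to H_t$ be linear maps between real Hilbert spaces with $\|K_t\|\le1$, and put $\mathcal N:=\bigcap_t\ker K_t$. Let Assumption 2.1 hold, and let $e^{k+1}=e^k-\lambda_kK_{t(k)}^*K_{t(k)}e^k$. Then*

$$\|e^{k+1}\|^2\le\|e^k\|^2-\lambda_k(2-\lambda_k)\|K_{t(k)}e^k\|^2, \tag{5.1}$$

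*and $e^k$ converges in norm to the orthogonal projection of $e^0$ onto $\mathcal N$. If $\dim H<\infty$, there is $q<1$ such that $\|e^{k+N}\|\le q\|e^k\|$ whenever $e^0\in\mathcal N^\perp$.*

*Proof.* Expanding the square gives (5.1). Put $\rho_k:=\|K_{t(k)}e^k\|$ and $R_k:=\max_t\|K_te^k\|$. We have $\|e^{k+1}-e^k\|\le2\rho_k$, and each view occurs within $N$ steps. Hence $R_k\le2\sum_{l=k}^{k+N-1}\rho_l$. Since $\lambda_k(2-\lambda_k)\ge\epsilon$, (5.1) yields

$$R_k^2\le\frac{4N}{\epsilon}\big(\|e^k\|^2-\|e^{k+N}\|^2\big), \tag{5.2}$$

so that $\sum_kR_k^2<\infty$.

Given $m<m'$, choose $l\in[m,m']$ with minimal $R_l$. For $h\in\{m,m'\}$, summing the steps between $h$ and $l$ gives
$$|\langle e^h-e^l,e^l\rangle|\le2\sum_{k=m}^{m'-1}\rho_kR_l\le2\sum_{k\ge m}R_k^2.$$
The norms $\|e^k\|$ converge, and
$$\|e^h-e^l\|^2=\|e^h\|^2-\|e^l\|^2-2\langle e^h-e^l,e^l\rangle.$$
Thus $\{e^k\}$ is a Cauchy sequence. Its limit lies in $\mathcal N$ because $R_k\to0$. The limit is the projection of $e^0$ because every increment lies in $\mathcal N^\perp$.

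In finite dimension, $\max_t\|K_te\|$ is an equivalent norm on $\mathcal N^\perp$, and the last claim follows from (5.2). ∎

*Proof of Theorem 4.1.* Fix a source $(\sigma,\zeta)$ and use the coordinates
$$\xi=\sigma+r(\cos\theta,\sin\theta),\qquad z=\zeta+rv.$$
The volume element is $r^2\,dr\,d\theta\,dv$, and on $\Omega$ the variable $r$ lies between two positive constants. The chords are the sets on which $(\theta,v)$ is fixed. Because $\Omega$ is a cylinder, $r$ runs along a chord through an interval $\Delta_\theta$ that *does not depend on $v$*. Thus
$$P_tf=\frac1{|\Delta_\theta|}\int_{\Delta_\theta}f(r,\theta,v)\,dr.$$

This operator preserves square integrability on bounded sets. By Fubini's theorem it commutes with the weak derivative $\partial_v=r\partial_z$. Therefore (4.1) holds with
$$\Pi_t\phi:=r^{-1}P_t(r\phi).$$
The map $\phi\mapsto r\phi$ is unitary from $L^2(\Omega)$ onto $L^2(dr\,d\theta\,dv)$, and on the latter space averaging in $r$ is an orthogonal projection. Hence $\Pi_t$ is an orthogonal projection of $L^2(\Omega)$, and $P_t\mathcal E\subset\mathcal E$.

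By (2.3) and (4.1), the functions $e^k:=\partial_z(f^k-f^*)$ satisfy the recursion of Lemma 5.1 with $K_t=\Pi_t$. The solutions of $\Pi_t\phi=\partial_zg_t$ form the set $\partial_zf^*+\mathcal N$, so the lemma gives monotonicity and the asserted limit. Integration from $z_*$ to $z$ gives the last statement. ∎

The discrete case rests on the classical fact that, in one dimension, linear interpolation is an orthogonal projection for $[\cdot,\cdot]$. Let $J_Yf\in\mathcal S(Y)$ denote the interpolant of $f$ at the nodes $Y$.

**Lemma 5.2.** *Let $f$ and $g$ be locally absolutely continuous, with $f',g'\in L^2(\mathbb R)$.*

(i) *If $g\in\mathcal S(Y)$, then $[J_Yf,g]=[f,g]$. Also, $[J_Yf,J_Yf]\le[f,f]$.*

(ii) *If $\varphi(v)=\zeta+rv$ with $r>0$, then $[f\circ\varphi,g\circ\varphi]=r[f,g]$.*

*Proof.* In (i), $g'$ is constant between consecutive nodes and zero beyond the extreme nodes, while $f-J_Yf$ vanishes at all nodes. Hence $[f-J_Yf,g]=0$. Taking $g=J_Yf$ gives the inequality. Part (ii) is a change of variable. ∎

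**Proposition 5.3.** *Under Assumption 3.1, all images $x$ and all data $y$ of view $t$ satisfy*

$$\langle U_tM_ty,x\rangle_E=\langle y,A_tx\rangle_t\qquad\text{and}\qquad|A_tx|_t\le|x|_E. \tag{5.3}$$

*Proof.* Put $\varphi_j(v):=\zeta_t+r_{tj}v$ and $h_j:=J_{V_t}(x_j\circ\varphi_j)$. By (3.2), (3.3), and Assumption 3.1,
$$(A_tx)_i=\sum_ja_{ij}h_j,\qquad w_j(U_tM_ty)_j=r_{tj}\sum_i\frac{a_{ij}}{\ell_i}J_Z(y_i\circ\varphi_j^{-1}).$$
Lemma 5.2 gives
$$r_{tj}\,[J_Z(y_i\circ\varphi_j^{-1}),x_j]=r_{tj}\,[y_i\circ\varphi_j^{-1},x_j]=[y_i,x_j\circ\varphi_j]=[y_i,h_j].$$
Multiplying by $a_{ij}/\ell_i$ and summing over $i$ and $j$ proves the identity.

For the inequality, we use Cauchy's inequality, Lemma 5.2, and Assumption 3.1, in this order:
$$|A_tx|_t^2=\sum_i\frac1{\ell_i}\int\Big(\sum_ja_{ij}h_j'\Big)^2\le\sum_{i,j}a_{ij}[h_j,h_j]\le\sum_j\kappa_{tj}r_{tj}[x_j,x_j]=|x|_E^2.\qquad∎$$

*Proof of Theorem 4.2.* Let $H$ be the space of images modulo $\mathcal C$, and $H_t$ the space of data of view $t$ modulo data constant along columns. The forms (4.2) make them Euclidean spaces. The operator $A_t$ maps $\mathcal C$ to data constant along columns, and $U_tM_t$ maps such data into $\mathcal C$. By Proposition 5.3, $A_t$ induces a map $K_t:H\to H_t$ with $\|K_t\|\le1$, and $U_tM_t$ induces $K_t^*$. In $H$, the step (3.4) therefore reads

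$$x^{k+1}=x^k+\lambda_kK_t^*(b^t-K_tx^k). \tag{5.4}$$

Apply Lemma 5.1 to the class of $x^k-x^*$. This gives (i), and it shows that the class of $x^k$ converges linearly to the point of $x^*+\mathcal N$ nearest to $x^0$. The map $x\mapsto x-x(z_*)$ identifies $H$ with the space of images that vanish at $z_*$. This proves (ii).

In (iii), the vector $x^*(z_*)$ solves (4.4) by Definition 3.1. Let $c$ be any solution. By (ii), $A_t(\tilde x+c)-b^t$ is constant along each detector column. Its value in the row $v_*^t$ is $F_tc-b^t(v_*^t)=0$, so it vanishes identically. If $x^*(z_*)=0$, we may take $c=0$. ∎

*Proof of Theorem 4.3.* The space $\mathcal C$ is invariant under $Q$, and the restriction is $Q_F$. By Lemma 5.1, the map induced by $Q$ on $H$ is the identity on $\mathcal N$ and a strict contraction on $\mathcal N^\perp$. This proves (i).

For necessity in (ii), note that convergence for all consistent data is equivalent, by translation, to convergence for zero data. With $b=0$ and $x^0\in\mathcal C$ the two algorithms coincide.

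For sufficiency, suppose that $Q_F^m\to Q_F^\infty$, with $F_tQ_F^\infty=0$ for all $t$. Let $\hat x=\tilde x+c$ be a solution given by Theorem 4.2(iii). Write
$$x^{mT}-\hat x=d^m+c^m,\qquad d^m(z_*)=0,\quad c^m\in\mathcal C.$$
Then $d^m=\tilde x^{mT}-\tilde x$ tends to zero linearly. Hence the vectors $p^m:=(Qd^m)(z_*)$ are absolutely summable. Since $c^{m+1}=Q_Fc^m+p^m$, dominated convergence gives
$$c^m=Q_F^mc^0+\sum_{l<m}Q_F^{m-1-l}p^l\;\longrightarrow\;Q_F^\infty\Big(c^0+\sum_{l\ge0}p^l\Big).$$
This limit is annihilated by every $F_t$, so $x^{mT}$ converges to a solution of $Ax=b$. Each step is continuous and fixes that solution, so the whole sequence converges to it. ∎

## 6. The inconsistent case

The derivation of (5.4) did not use consistency. The analysis of strong underrelaxation due to Censor, Eggermont, and Gordon [3] can therefore be carried over, and it identifies the functional that Algorithm 3.1 minimizes.

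**Theorem 6.1.** *Let Assumption 3.1 hold, let $b$ be arbitrary, let the control be cyclic, and let $\lambda_k=\lambda\in(0,2)$. Fix $z_*\in Z$. Then $\tilde x^{mT}$ converges linearly, as $m\to\infty$, to a limit $\tilde x_\lambda$. As $\lambda\to0$, this limit tends to the minimizer of*
$$\sum_{t=1}^T|A_tx-b^t|_t^2$$
*that vanishes at $z_*$ and is nearest to $x^0$ in $|\cdot|_E$.*

*Proof.* By (5.4), the component of $x^k$ in $\mathcal N$ is constant. On $\mathcal N^\perp$, a sweep is an affine map $y\mapsto Q_\lambda y+h_\lambda$, and $\|Q_\lambda\|<1$ by Lemma 5.1. Its iterates converge linearly to $(I-Q_\lambda)^{-1}h_\lambda$.

The operator $W:=\sum_tK_t^*K_t$ is invertible on $\mathcal N^\perp$, and
$$I-Q_\lambda=\lambda W+O(\lambda^2),\qquad h_\lambda=\lambda\sum_tK_t^*b^t+O(\lambda^2).$$
The fixed point therefore tends to $W^{-1}\sum_tK_t^*b^t$, which is the least squares solution in $\mathcal N^\perp$. ∎

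Strongly underrelaxed cone-beam SART thus fits the *differences between adjacent detector rows* in the least squares sense.

## 7. Convergence and divergence in $L^2$

We return to Algorithm 2.1, with consistent data $g_t=P_tf^*$, $f^*\in L^2(\Omega)$, and ask when the derivative can be dispensed with. For stability on a bounded region, the answer depends only on the affine hull $\mathcal A$ of the sources. The weight used in part (i) below also occurs in the consistency conditions for coplanar sources [5].

**Theorem 7.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open, and convex.*

(i) *Suppose that $\mathcal A\cap\overline\Omega=\emptyset$ and $f^0\in L^2(\Omega)$. Then $\{f^k\}$ is bounded in $L^2(\Omega)$ for every control and all $\lambda_k\in(0,2)$. Under Assumption 2.1 it converges in $L^2(\Omega)$ to a solution of $P_tf=g_t$, $t=1,\dots,T$.*

(ii) *Suppose that $\mathcal A\cap\overline\Omega\ne\emptyset$. Then, for the cyclic control, $\{f^k\}$ is unbounded in $L^2(\Omega)$ for some $f^0\in L^2(\Omega)$ and some $\lambda_k\in(0,2)$. These parameters may accumulate at $0$ and $2$.*

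*Proof.* (i) Strict separation gives an affine function $h$ that vanishes on $\mathcal A$ and is positive on $\overline\Omega$. In polar coordinates about any source we have $h=r\,h_t(\theta)$, so that
$$h^{1-d}dx=h_t(\theta)^{1-d}\,dr\,d\theta.$$
Hence every $P_t$ is an orthogonal projection in $L^2(\Omega,h^{1-d}dx)$, whose norm is equivalent to the usual one. All steps are nonexpansive in this norm, and Lemma 5.1 gives convergence.

(ii) Let $\Gamma$ be the group generated by the involutions $2P_t^*-I$, with adjoints taken in $L^2(\Omega)$. We first show that $\Gamma$ is unbounded.

Suppose that $\|\gamma\|\le C$ for all $\gamma\in\Gamma$. The function $\Phi(p):=\sup_\gamma\|\gamma p\|^2$ is continuous and $\Gamma$-invariant. The parallelogram law and the bound $\|\gamma p\|\ge\|p\|/C$ give
$$\Phi\Big(\frac{p+\bar p}2\Big)\le\frac{\Phi(p)+\Phi(\bar p)}2-\frac{\|p-\bar p\|^2}{4C^2}.$$
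Minimizing sequences on the hyperplane $\{p:\int_\Omega p=1\}$ are therefore Cauchy, and $\Phi$ has a unique minimizer $p$ there. Since $P_t1=1$, this hyperplane is $\Gamma$-invariant. By uniqueness, $P_t^*p=p$ for all $t$.

As $P_t$ is self-adjoint for the weight $|x-s_t|^{1-d}$, this means that $|x-s_t|^{d-1}p$ is constant along the chords of view $t$. Thus, in the sense of distributions on $\Omega$,

$$(x-s)\cdot\nabla p+(d-1)p=0 \tag{7.1}$$

for $s=s_1,\dots,s_T$. The equation is affine in $s$, so it also holds for a point $s\in\mathcal A\cap\overline\Omega$.

In polar coordinates about this point, each ray that meets $\Omega$ does so in an interval $0<r<R(\theta)$. By (7.1), $p=r^{1-d}\eta(\theta)$ for some function $\eta$. Then
$$\|p\|^2=\int\eta(\theta)^2\int_0^{R(\theta)}r^{1-d}\,dr\,d\theta,$$
which is finite only if $p=0$. This contradicts $\int_\Omega p=1$.

Consequently the products of the operators $I-2P_t$ are unbounded. Each of them is the error operator of finitely many full sweeps with parameters in $\{0,2\}$. By continuity, the error operators of full sweeps with parameters in $(0,2)\setminus\{1\}$ are unbounded too, and they are invertible.

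Given one such operator $V$ and an integer $m$, choose another, $W$, with $\|W\|\ge m\|V^{-1}\|$. Then $\|WV\|\ge m$. Repeating this produces a single sequence $\{\lambda_k\}$ with unbounded error operators. The uniform boundedness principle supplies $f^0$. ∎

When two sources face each other across the region, no constant relaxation parameter in $(0,2)$ prevents divergence.

**Theorem 7.2.** *Let $\Omega$ be a bounded convex region or a cylinder, as in section 2. Suppose that some line that meets $\Omega$ contains exactly two of the sources. Then, for every $\lambda\in(0,2)$ and every numbering of the views, the operator $Q=(I-\lambda P_T)\cdots(I-\lambda P_1)$ has spectral radius $\rho(Q)>1$ on $L^2(\Omega)$. Hence there are $e\in L^2(\Omega)$ and $\gamma>1$ with $\sup_m\gamma^{-m}\|Q^me\|=\infty$.*

*Proof.* Use orthogonal coordinates $(y,u)\in\mathbb R\times\mathbb R^{d-1}$ in which the line is $u=0$. It meets $\Omega$ in a bounded open interval $\Delta$ and meets $\overline\Omega$ in $\overline\Delta$. Let the two sources, in the order of their use, be at $y_1,y_2\notin\overline\Delta$. Put $r_i(y):=|y-y_i|$ and $\beta:=(d-1)/2$. On the slab $\Sigma:=\Delta\times\mathbb R^{d-1}$, the chord means of these two sources are the bounded operators
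$$(P_i^0f)(y,u)=\frac1{|\Delta|}\int_\Delta f\Big(\eta,\frac{r_i(\eta)}{r_i(y)}u\Big)\,d\eta,\qquad i=1,2.$$
Let $Q_0:=(I-\lambda P_2^0)(I-\lambda P_1^0)$. We show that $\rho(Q)\ge\rho(Q_0)>1$.

*Step 1: $\rho(Q)\ge\rho(Q_0)$.* Take a compact interval $\Delta^+$ that contains $\overline\Delta$ in its interior and excludes $y_1,y_2$. Let $f$ be continuous with compact support on $\Delta^+\times\mathbb R^{d-1}$. The formula for $P_i^0$ preserves this class. Define on $\Omega$
$$f_\delta(y,u):=\delta^{-\beta}f(y,u/\delta),$$
extended by zero. This function is supported in a tube of radius $O(\delta)$ about the line. For small $\delta$, the tube meets $\Omega$ only at points with $y\in\Delta^+$. As $\delta\to0$, we have $\|f_\delta\|_{L^2(\Omega)}\to\|f\|_{L^2(\Sigma)}$.

Let $s_t=(y_i,0)$. The chords of this view that meet the tube stay within $O(\delta)$ of the line, and by convexity their $y$-ranges tend uniformly to $\Delta$. Thus $P_tf_\delta-(P_i^0f)_\delta$ is uniformly $o(\delta^{-\beta})$ and is supported in a set of volume $O(\delta^{2\beta})$. It therefore tends to zero in $L^2$.

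Let $s_t$ be off the line. Its chords cross the tube in segments of length $O(\delta)$. Those that meet the part of the tube over a fixed compact interval $\Delta^-\subset\Delta$ have lengths bounded below. By Cauchy's inequality, $P_t$ maps the corresponding part of $f_\delta$ to a function of norm $O(\delta^{1/2})$. The limiting norm of the remaining part is arbitrarily small when $\Delta^-$ is close to $\Delta$. Hence $\|P_tf_\delta\|\to0$.

Applying these facts factor by factor gives $\|Q^mf_\delta-(Q_0^mf)_\delta\|\to0$ for each $m$. The functions $f$ are dense in $L^2(\Sigma)$, so $\|Q^m\|\ge\|Q_0^m\|$.

*Step 2: $\rho(Q_0)>1$.* Fix a nonzero $\chi\in C_c^1(\mathbb R)$. For $g\in C(\overline\Delta)$ and $\tau\ge1$ put
$$(E_\tau g)(y,u):=\tau^{-1/2}|u|^{-\beta}\chi(\tau^{-1}\log|u|)\,g(y).$$
Then $\|E_\tau g\|=C\|g\|_{L^2(\Delta)}$, with $C>0$ independent of $\tau$. Since $\log(r_i(\eta)/r_i(y))$ is bounded,
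$$\|P_i^0E_\tau g-E_\tau G_ig\|=O(1/\tau),\qquad G_ig:=r_i^\beta\operatorname{mean}_\Delta(r_i^{-\beta}g).$$
Every eigenvalue of $(I-\lambda G_2)(I-\lambda G_1)$ on the span of $r_1^\beta$ and $r_2^\beta$ is thus an approximate eigenvalue of $Q_0$. In this basis the operator has the matrix
$$\begin{pmatrix}1&0\\-\lambda c_2&1-\lambda\end{pmatrix}\begin{pmatrix}1-\lambda&-\lambda c_1\\0&1\end{pmatrix},$$
where $c_1$ and $c_2$ are the means of $(r_2/r_1)^\beta$ and $(r_1/r_2)^\beta$ over $\Delta$. The ratio $r_1/r_2$ is not constant, so $c_1c_2>1$ by Cauchy's inequality. The characteristic polynomial takes the value $\lambda^2(1-c_1c_2)<0$ at $1$, and hence has a root larger than $1$.

The last assertion follows from the uniform boundedness principle, with $1<\gamma<\rho(Q)$. ∎

*Remark 7.1.* Applied to a cylinder, Theorem 7.2 shows that Theorem 4.1 fails if the image replaces its axial derivative. Applied to the cross section $\omega$, it shows that the axially constant component excepted in Theorem 4.1 can grow exponentially. We make no claim that the divergent initial errors are smooth or bounded.

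## 8. Applications

Assumptions 2.1 and 3.1 are in force in this section, and the data are consistent.

*Example 8.1* (arbitrary trajectories). Let $z_*=\max Z$, and suppose that in each view the highest detector row $v_*^t$ satisfies $\zeta_t+r_{tj}v_*^t\ge z_*$ for all $j$. Images are constant above $z_*$, so $z_*$ is a reference slice. If this slice of the object is empty, Theorem 4.2 shows that $\tilde x^k$ converges linearly to a solution of $Ax=b$. This covers helical, saddle, and irregular trajectories.

If the detector is too short for this, parts (i) and (ii) of Theorem 4.2 still apply. The limit is $x^*-x^*(z_*)$ whenever the differences between detector rows determine the image modulo $\mathcal C$.

*Example 8.2* (circular orbits and long objects). Suppose that all sources lie at a height $z_*\in Z$ and that $0\in V_t$ for all $t$. Then $z_*$ is a reference slice, however severely the detector is truncated axially.

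Solve (4.4) by the simplified SART of Censor and Elfving, which is (2.1) with the column sums of the whole system in place of those of one view. For a consistent system, cyclic control, and parameters in $[\epsilon,2-\epsilon]$, its iterates $c^k$ converge to a solution [4, Theorem 7.4]. Hence
$$x^k-x^k(z_*)+c^k$$
converges to a solution of $Ax=b$. The simplified scaling is needed for a single slice only, and no prior knowledge of the object is used.

*Example 8.3* (ordered subsets). Partition the views into groups, and let each step use a fixed convex combination $\sum_t\theta_tU_tM_t(b^t-A_tx^k)$, $\theta_t>0$, over one group. The stacked operator $(\sqrt{\theta_t}K_t)_t$ has norm at most one. Lemma 5.1 applies with groups in place of views, so parts (ii) and (iii) of Theorem 4.2 remain valid. Proposition 5.3 also shows that every eigenvalue of $\sum_t\theta_tU_tM_tA_t$ outside $[0,1]$ is an eigenvalue of its $n\times n$ fan-beam restriction.

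*Example 8.4* (a divergent fan-beam component). The exception of $\mathcal C$ is needed in finite dimension as well. Place three pixels of equal area at the vertices $\xi_1,\xi_2,\xi_3$ of an equilateral triangle, with indices taken modulo 3. For $q>1$ put
$$\sigma_t=\xi_t+\frac{\xi_t-\xi_{t+1}}{q-1},$$
and let $\nu_t$ point from $\xi_t$ to $\xi_{t+1}$. The depths of $\xi_t$ and $\xi_{t+1}$ are in the ratio $1:q$. Use pixel-driven weights, with one detector column through these two pixels and another through the third.

With $\alpha:=q/(q+1)$, the first step of fan-beam SART has the error matrix
$$Q_1=\begin{pmatrix}1-\alpha\lambda&-(1-\alpha)\lambda&0\\-\alpha\lambda&1-(1-\alpha)\lambda&0\\0&0&1-\lambda\end{pmatrix}.$$
By symmetry $Q_F=(SQ_1)^3$, where $(Sc)_j=c_{j+1}$. The matrix $SQ_1$ has trace $-\alpha\lambda$ and determinant $(1-\lambda)^2$, and the vector of ones is an eigenvector with eigenvalue $1-\lambda$. For $\lambda\neq1$, its other eigenvalues are therefore the roots of
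$$\mu^2+\big(1-(1-\alpha)\lambda\big)\mu+1-\lambda.$$
At $\mu=-1$ this polynomial equals $1-\alpha\lambda$, so $\rho(Q_F)>1$ when $1+1/q<\lambda<2$.

For these parameters, and for any source heights and axial grids, the cyclic iterates of Algorithm 3.1 diverge exponentially from a suitable $x^0$. By Theorem 4.2, all differences between their slices nevertheless converge linearly.
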